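# The Price of a Prior Chosen in Hindsight: Dimension-Free PAC-Bayesian Bounds for Learning Learning Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

When PAC-Bayesian meta-learning is formulated as the choice of a learning algorithm, a hyper-posterior over priors measures how similar the algorithm's outputs on different tasks are. We ask how much this similarity is worth, and whether a hyper-posterior captures it. In high dimension it does not. For every hyper-prior, Gaussian outputs in a random orientation are charged essentially as much as if no prior had been learned, even when all outputs are equal.

We prove a bound that needs no hyper-prior. For $n$ tasks with $m$ samples each and any bounded loss, a prior $\mathcal N(c,I+\Gamma)$ may be fitted to the outputs after seeing the data, at an additive price of essentially $(\|c\|+\operatorname{tr}\Gamma^{1/2})/(2\sqrt{mn})$. The leading constants are optimal. For Gaussian outputs, our analysis determines the worst-case multi-task generalization gap up to a universal factor, for every spectrum of $\Gamma$.

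## 1 Introduction

Learning several related tasks can take far less data than learning each in isolation. A generalization bound reflects this only if it can recognize, from the observed data, that the tasks are related.

*PAC-Bayesian meta-learning* does so through a shared prior (Pentina & Lampert, 2014). Zakerinia, Behjati and Lampert (2024) extended this theory from learning priors to learning arbitrary *learning algorithms*. In their framework the algorithm need not use a prior at all. The prior belongs only to the certificate. It is fitted afterwards to the models that the algorithm produced, and the bound is small if it is close to all of them. To keep this valid, the prior is drawn from a *hyper-posterior*, whose divergence from a fixed *hyper-prior* is added to the bound.

Since this device has no influence on the algorithm, we can ask whether it is the right one. What is the true price of fitting a prior to an algorithm's outputs in hindsight, and does any hyper-prior achieve it?

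**Our main contribution is to determine this price for Gaussian priors, including its constant, and to show that no hyper-prior achieves it.** The price is the norm of the prior's mean plus the sum of its excess standard deviations, divided by $2\sqrt{mn}$. The number of parameters does not enter, and the loss may depend on the parameters in an arbitrary way.

We also evaluate the bounds on a simple example. There the existing complexity term is vacuous for any choice of hyper-prior, while ours falls to $0.20$.

## 2 Background

We use the setting of Baxter (2000). The $n$ training tasks $(D_i,S_i)$ are drawn independently from an environment $\tau$, and $S_i$ consists of $m$ independent samples from $D_i$. Models are parameter vectors $f\in\mathbb R^d$. The loss $\ell(z,f)\in[0,1]$ is any measurable function, and $\ell(z,Q)=\mathbb E_{f\sim Q}\ell(z,f)$.

### 2.1 Bounds for Learning Algorithms

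An algorithm $A$ maps a dataset to a posterior over models. Its risk on future tasks, its true risk on the training tasks, and its empirical risk are

$$
\mathcal R(A)=\mathbb E_{(D,S)\sim\tau}\mathbb E_{z\sim D}\,\ell(z,A(S)),\qquad
\widetilde{\mathcal R}(A)=\frac1n\sum_{i}\mathbb E_{z\sim D_i}\ell(z,A(S_i)),\qquad
\widehat{\mathcal R}(A)=\frac1{mn}\sum_{i}\sum_{z\in S_i}\ell(z,A(S_i)).
$$

For a meta-posterior $\rho$, these are averaged over $A\sim\rho$. Given a meta-prior $\pi$ and $\delta\in(0,1)$, write

$$
\varepsilon(\rho)=\sqrt{\frac{\mathrm{KL}(\rho\|\pi)+\log(4\sqrt n/\delta)}{2n}} .
$$

Fix a hyper-prior $\mathcal P$. Zakerinia et al. (2024, Theorem 3.2) prove that with probability at least $1-\delta$, for all $\rho$ and all hyper-posteriors $\mathcal Q(A)$,

$$
\mathcal R(\rho)\le\widehat{\mathcal R}(\rho)+\varepsilon(\rho)+\mathbb E_{A\sim\rho}\sqrt{\frac{C(A)+\log(8mn/\delta)+1}{2mn}},\tag{1}
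$$

$$
C(A)=\mathrm{KL}(\mathcal Q(A)\|\mathcal P)+\mathbb E_{P\sim\mathcal Q(A)}\sum_{i=1}^n\mathrm{KL}(A(S_i)\|P).\tag{2}
$$

The last term of (1) bounds the *multi-task gap* $\widetilde{\mathcal R}(A)-\widehat{\mathcal R}(A)$ for all algorithms at once. This term is our subject.

### 2.2 Exploiting Similarity Between Tasks

Hyper-posteriors were introduced by Pentina & Lampert (2014) and developed by Amit & Meir (2018), Rothfuss et al. (2021) and Guan & Lu (2022), among others. In these works the sampled prior is passed to the learner, so the hyper-posterior is part of the method being certified. For general algorithms, the strongest bounds we know are the fast-rate bounds of Zakerinia & Lampert (2025). **They sharpen the dependence on the empirical risk, but they still measure similarity by (2).**

Other approaches avoid dependence on the dimension by restricting the models. Maurer & Pontil (2013) prove trace-norm bounds for linear predictors with Lipschitz losses. Zakerinia, Ghobadi & Lampert (2025) train networks inside shared low-dimensional random subspaces and bound their encoding length. Information-theoretic bounds (Chen et al., 2021; Hellström & Durisi, 2022) can use priors that depend on the unknown environment. Data-dependent priors can also be obtained from held-out data (Ambroladze et al., 2006) or by differential privacy (Dziugaite & Roy, 2018).

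Here the prior is fitted exactly, on all of the data, to the outputs of an arbitrary algorithm.

## 3 Main Results

Fix an integer $0\le r\le d$. We consider priors

$$
P=\mathcal N(c,I+\Gamma),\qquad \Gamma=\sum_{k=1}^r\sigma_k^2u_ku_k^\top,\tag{3}
$$

with orthonormal $u_k$ and $\sigma_1\ge\dots\ge\sigma_r\ge0$. The reference $\mathcal N(0,I)$ can be replaced by any nondegenerate Gaussian fixed in advance, through an affine change of parameters. Put $\sigma_0=\|c\|$ and

$$
T(P)=\|c\|+\operatorname{tr}\Gamma^{1/2}=\sum_{k=0}^r\sigma_k .
$$

For posteriors $Q_1,\dots,Q_n$, let $\bar Q=\frac1n\sum_iQ_i$. We say that $P$ *covers* them if

$$
\mathbb E_{f\sim\bar Q}\langle u_k,f-c\rangle^2\le1+\sigma_k^2\qquad\text{for every }k\ge1\text{ with }\sigma_k>0 .
$$

Every prior $\mathcal N(c,I)$ covers. So does the principal-component fit: take $c$ to be the mean of $\bar Q$, take the leading eigenpairs $(v_k,u_k)$ of its covariance, and set $\sigma_k^2=(v_k-1)_+$.

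Our first result allows any covering prior to be chosen after seeing the data.

**Theorem 3.1.** *Fix $\pi$, $r$, $\delta$ and $\eta\in(0,1]$. Let $J=\lceil\frac1{2\eta}\log(2(r+1)\sqrt{mn})\rceil$ and $N=(J+1)\binom{r+J}{r}$. With probability at least $1-\delta$ over the training tasks, the following holds for all $\rho$ and all choices of priors $P_A$ of the form (3) that cover $A(S_1),\dots,A(S_n)$:*

$$
\mathcal R(\rho)\le\widehat{\mathcal R}(\rho)+\varepsilon(\rho)+\mathbb E_{A\sim\rho}\left[\sqrt{\frac{\sum_i\mathrm{KL}(A(S_i)\|P_A)+\log\frac{4mnN}{\delta}+1}{2mn}}+\frac{(1+\eta^2)\,T(P_A)+1}{2\sqrt{mn}}\right].\tag{4}
$$

Here $\log N=O(\eta^{-1}\log^2(2mn(r+1)))$. This cost is paid once for all tasks together.

Our second result shows that the bound is optimal. Consider outputs $A(S_i)=\mathcal N(\mu_i,I)$. We say that they have *profile* $\sigma=(\sigma_0,\dots,\sigma_{n-1})$ if their mean $\bar\mu$ has norm $\sigma_0$ and $\Sigma=\frac1n\sum_i(\mu_i-\bar\mu)(\mu_i-\bar\mu)^\top$ has leading eigenvalues $\sigma_1^2\ge\dots\ge\sigma_{n-1}^2$. The best Gaussian prior is then $P=\mathcal N(\bar\mu,I+\Sigma)$. It covers the outputs, and

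$$
\sum_i\mathrm{KL}(A(S_i)\|P)=\frac n2\sum_{k\ge1}\log(1+\sigma_k^2).
$$

Apart from the costs of discretization and confidence, the bracket in (4) is therefore

$$
B(\sigma)=\sqrt{\frac{\sum_{k\ge1}\log(1+\sigma_k^2)}{4m}}+\frac{\sum_{k\ge0}\sigma_k}{2\sqrt{mn}} .
$$

We compare this with the worst-case gap $\mathrm{Gap}(\sigma)=\sup\mathbb E\sup(\widetilde{\mathcal R}-\widehat{\mathcal R})$. The inner supremum is over all outputs with profile $\sigma$. The outer one is over all dimensions $d\ge n$, sample spaces, losses and environments.

**Theorem 3.2.**

*(a) There is a universal constant $c_0>0$ such that for all $m$, $n$ and $\sigma$,*

$$
c_0\min\{1,B(\sigma)\}\le\mathrm{Gap}(\sigma)\le B(\sigma).
$$

*(b) Let $n$ be a fixed power of two and fix $\sigma\ne0$. If $s\to\infty$ and $m/s^2\to\infty$, then $\mathrm{Gap}(s\sigma)/B(s\sigma)\to1$.*

Our third result shows that (2) cannot give such a guarantee, however the hyper-prior is designed.

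**Theorem 3.3.** *Let $\mathcal P$ be any hyper-prior, not necessarily supported on Gaussians. Let $\mu_1,\dots,\mu_n\in\mathbb R^d$, put $C_0=\frac12\sum_i\|\mu_i\|^2$, and let $0\le x\le C_0$. With probability at least $1-\delta$ over a uniformly random orthogonal matrix $O$, the outputs $A(S_i)=\mathcal N(O\mu_i,I)$ satisfy, for every hyper-posterior,*

$$
C(A)\ge x-\frac{6x^2}{d}-2\log\frac1\delta .
$$

Section 4 outlines the arguments, and Appendix A contains the complete proofs.

### 3.1 Discussion

**Complexity terms.** Up to logarithms, the square root in (4) is what we would get if $P_A$ had been known in advance. The remaining term is the price of not knowing it. It is linear in the standard deviations $\sigma_k$, and for bounded $T(P_A)$ it vanishes as the number of tasks grows.

**Hyper-posteriors.** The quantity $C_0$ is the complexity obtained with the fixed prior $\mathcal N(0,I)$. By Theorem 3.3, once $d\gg C_0$, a hyper-posterior cannot improve on it appreciably. This also applies to algorithm-dependent hyper-priors, as long as the orientation of the outputs comes from the unknown environment.

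For example, if all outputs equal $\mathcal N(\mu,I)$, the last term of (1) stays at about $\|\mu\|/(2\sqrt m)$ or above. The correct value is $B(\sigma)=\|\mu\|/(2\sqrt{mn})$.

**The constants.** Take $\sigma_1=\dots=\sigma_{n-1}$ and use the prior $\mathcal N(\bar\mu,I)$. The leading parts of the two terms in (4) then sum to

$$
\frac{\sqrt{n(n-1)}\,\sigma_1+\sigma_0}{2\sqrt{mn}} .
$$

Theorem 3.2(b) gives a gap asymptotic to the same expression with $n-1$ in place of $\sqrt{n(n-1)}$. Hence neither leading constant can be reduced, and the two terms must be added.

**Fast rates.** Let $\Phi_\alpha(p)=-\frac m\alpha\log(1-p+pe^{-\alpha/m})$, as in Catoni (2007). For any fixed $\alpha>0$, our proof also shows that with probability at least $1-\delta$, for all $A$ and all covering $P_A$,

$$
\Phi_\alpha(\widetilde{\mathcal R}(A))\le\widehat{\mathcal R}(A)+\frac{\sum_i\mathrm{KL}(A(S_i)\|P_A)+\log(N/\delta)}{\alpha n}+\frac{(1+\eta^2)T(P_A)+1}{2\sqrt{mn}} .\tag{5}
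$$

The divergence term thus keeps its fast rate.

**Scope.** We leave the task-level term $\varepsilon(\rho)$ unchanged. Theorem 3.2 concerns guarantees that hold for all algorithms at once, as in (1), which includes posteriors trained jointly on all tasks. For one algorithm fixed in advance, a prior could instead be fitted on held-out tasks. Theorem 3.3 concerns given outputs. It does not cover methods whose posteriors move with the sampled prior.

## 4 Proof Sketch

The proof of (1) draws the $n$ models independently. The risks, however, depend only on their marginal distributions, so the models may share their noise. We view the tasks as receivers in a Gaussian broadcast channel and correlate their noise as in Sato (1978).

**Part I.** By Lemma 4.1 of Zakerinia et al. (2024), with probability at least $1-\delta/2$ we have $\mathcal R(\rho)-\widetilde{\mathcal R}(\rho)\le\varepsilon(\rho)$ for all $\rho$.

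**Part II.** We condition on $D_1,\dots,D_n$, fix $\alpha>0$, and define

$$
\Delta_i(f)=\Phi_\alpha\big(\mathbb E_{z\sim D_i}\ell(z,f)\big)-\frac1m\sum_{z\in S_i}\ell(z,f).
$$

The first lemma is the wide-band form of the converse for Gaussian broadcast channels (Bergmans, 1974; Lapidoth et al., 2003). We include a short proof in the style of Guo et al. (2011).

**Lemma 4.1.** *Let $S_1,\dots,S_n$ and a finitely valued random matrix $U$ have any joint law. Let $Y_t=\sqrt t\,U+\Xi$, where $\Xi$ is an independent standard Gaussian matrix. For $0<t_1\le\dots\le t_n$,*

$$
\sum_{i=1}^n\frac{I(S_i;Y_{t_i}\mid S_{<i})}{t_i}\le\frac12\mathbb E\|U\|_F^2 .
$$

The key step is an exponential inequality. It allows a matrix shared by all tasks to be optimized on the data, while its norm is paid for only once.

**Lemma 4.2.** *For fixed $a_1,\dots,a_n\in\mathbb R^p$, define*

$$
Z(a_{1:n})=\sup_{U\in\mathbb R^{d\times p}}\left[\sum_{i=1}^n\log\mathbb E_{f\sim\mathcal N(Ua_i,I)}e^{\alpha\Delta_i(f)}-\frac\alpha2\|U\|_F^2\right]-\frac{\alpha}{8m}\sum_{i=1}^n\|a_i\|^2 .
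$$

*Then $\mathbb E\,e^{Z(a_{1:n})}\le1$.*

The proof gives task $i$ its own inverse temperature $t_i=\alpha+\|a_i\|^2$. It then replaces a fraction $\|a_i\|^2/t_i$ of that task's noise by shared noise. Reverse hypercontractivity justifies the replacement. This tool was used for broadcast converses by Liu et al. (2020).

Averaging over the coefficients $a_i$ turns Lemma 4.2 into a statement about priors.

**Lemma 4.3.** *Fix a distribution $\nu$ on $\mathbb R^p$ with finite second moment. Let $P_U$ be the law of $f=Ua+\xi$, for independent $a\sim\nu$ and $\xi\sim\mathcal N(0,I)$, and let $v_U(f)=\mathbb E[\|a\|^2\mid f]$. There is a function $G$ of the datasets with $\mathbb Ee^G\le1$ such that, for all $U$ and all outputs $Q_1,\dots,Q_n$,*

$$
\Phi_\alpha(\widetilde{\mathcal R})\le\widehat{\mathcal R}+\frac{\sum_i\mathrm{KL}(Q_i\|P_U)+G}{\alpha n}+\frac{\|U\|_F^2}{2n}+\frac{\mathbb E_{f\sim\bar Q}\,v_U(f)}{8m}.
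$$

**Part III.** For Gaussian $\nu$, the mean and the eigenvectors of the prior are absorbed into $U$. Only the numbers $\sigma_k$ and $\alpha$ require a union bound. Other choices of $\nu$ give bounds for mixture and sparse-dictionary priors.

## 5 Numerical Demonstration

Let $A(S)=\mathcal N(50\,\bar z/\|\bar z\|,\,I)$, where $\bar z\ne0$ is the sample mean. Suppose the data of all tasks lie in one five-dimensional subspace, and rotate the environment uniformly at random. The loss is arbitrary. We take $m=600$, $\delta=0.1$ and any $d\ge2\cdot10^5\,n$.

The outputs rotate with the environment, so Theorem 3.3 applies with $x=C_0=1250n$. For any hyper-prior and $n\ge2$, it gives $C(A)>1200n=2mn$ with probability at least $0.9$.

For Theorem 3.1 we take $r=5$ and $\eta=1/4$. Since $\sum_{k\ge0}\sigma_k^2=2500$, we have $T(P_A)\le50\sqrt6$ and $\sum_i\mathrm{KL}(A(S_i)\|P_A)\le\frac{5n}2\log501$.

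| Multi-task complexity term | $n=10$ | $n=100$ | $n=1000$ |
|---|---|---|---|
| Bound (1), any hyper-prior | $>1$ | $>1$ | $>1$ |
| Bound (4) | $\le0.97$ | $\le0.39$ | $\le0.20$ |

## 6 Conclusion

Similarity between an algorithm's outputs improves its multi-task guarantee in every dimension, but a hyper-posterior cannot certify this once the number of parameters is large. A Gaussian prior can instead be fitted directly. For Gaussian outputs, the resulting log-determinant and trace-norm terms characterize the worst-case gap. Our argument relies on a Gaussian reference fixed in advance, and we leave the optimal price for other references open.

## A Proofs

### A.1 Proof of Theorem 3.1

We use the change of measure inequality $\mathbb E_Qh\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^h$ and two published results.

* **The I-MMSE relation** (Guo et al., 2005). If $\mathbb E\|U\|_F^2<\infty$ and $Y_t=\sqrt t\,U+\Xi$ with $\Xi$ independent and standard Gaussian, then $\frac{d}{dt}I(U;Y_t)=\frac12\mathbb E\|U-\mathbb E[U\mid Y_t]\|_F^2$.
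* **Reverse hypercontractivity** (Borell, 1982), with exponents $1-\epsilon$ and $0$. For bounded measurable $h$, $\epsilon\in[0,1)$, and independent standard Gaussian vectors $\xi,\xi'$,

$$
\log\mathbb E\,e^{(1-\epsilon)h(\xi)}\le(1-\epsilon)\,\mathbb E_\xi\log\mathbb E_{\xi'}e^{h(\sqrt\epsilon\,\xi+\sqrt{1-\epsilon}\,\xi')} .\tag{6}
$$

The function $\Phi_\alpha$ is convex and maps $[0,1]$ to itself. We also need

$$
p-\Phi_\alpha(p)\le\frac{\alpha}{8m},\qquad\log\mathbb E_{S_i\sim D_i^m}e^{t\Delta_i(f)}\le\frac{t(t-\alpha)}{8m}\quad\text{for }t\ge\alpha.\tag{7}
$$

To see this, let $\Lambda(t)=m\log(1-p+pe^{-t/m})$, so that $0\le\Lambda''\le1/(4m)$. Then $-\Phi_t(p)=\int_0^1\Lambda'(st)\,ds$ has derivative in $t$ at most $1/(8m)$, and $\Phi_t(p)\to p$ as $t\to0$. This gives the first inequality. For the second, take $p=\mathbb E_{z\sim D_i}\ell(z,f)$. Convexity of the exponential bounds the left side by $t(\Phi_\alpha(p)-\Phi_t(p))$, and the same derivative bound applies.

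**Proof of Lemma 4.1.** Let $\mathsf I_i(t)=I(U;Y_t\mid S_{\le i})$. The mean-square error in the I-MMSE relation is at most $\mathbb E\|U\|_F^2$. It is non-increasing in $t$, because a weaker observation can be simulated from a stronger one. Applying the relation conditionally shows that $\mathsf I_i(t)/t$ is non-increasing and at most $\frac12\mathbb E\|U\|_F^2$.

Given $U$, the matrix $Y_t$ is independent of the datasets. Hence $I(S_i;Y_t\mid S_{<i})=\mathsf I_{i-1}(t)-\mathsf I_i(t)$, and the sum in the lemma equals

$$
\frac{\mathsf I_0(t_1)}{t_1}+\sum_{i=1}^{n-1}\left(\frac{\mathsf I_i(t_{i+1})}{t_{i+1}}-\frac{\mathsf I_i(t_i)}{t_i}\right)-\frac{\mathsf I_n(t_n)}{t_n}\le\frac12\mathbb E\|U\|_F^2 .\qquad\square
$$

**Proof of Lemma 4.2.** The bracket defining $Z$ is continuous in $U$. By monotone convergence, it suffices to treat a supremum over a finite set of matrices. Then $Z$ is bounded. Let $U$ be the first maximizer, viewed as a function of the datasets.

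Let $\mathbb P=\bigotimes_iD_i^m$ and define $d\mathbb Q\propto e^Z\,d\mathbb P$. Since $\log\mathbb E_{\mathbb P}e^Z=\mathbb E_{\mathbb Q}Z-\mathrm{KL}(\mathbb Q\|\mathbb P)$, we must show that $\mathbb E_{\mathbb Q}Z\le\mathrm{KL}(\mathbb Q\|\mathbb P)$. From now on the datasets have law $\mathbb Q$.

Put $t_i=\alpha+\|a_i\|^2$ and $\epsilon_i=1-\alpha/t_i$, and relabel the tasks so that $t_1\le\dots\le t_n$. By the chain rule,

$$
\mathrm{KL}(\mathbb Q\|\mathbb P)=\sum_iK_i,\qquad K_i=\mathbb E\,\mathrm{KL}(\mathbb Q_{S_i\mid S_{<i}}\|D_i^m)\ge0 .
$$

With $Y_t$ as in Lemma 4.1, define

$$
X_i=\frac{Y_{t_i}a_i}{\sqrt{t_i}},\qquad\psi_i(x)=\log\mathbb E_{f\sim\mathcal N(x,(1-\epsilon_i)I)}e^{t_i\Delta_i(f)} .
$$

Given the datasets, $X_i\sim\mathcal N(Ua_i,\epsilon_iI)$. Inequality (6) with $h=t_i\Delta_i(Ua_i+\cdot)$ therefore gives

$$
\log\mathbb E_{f\sim\mathcal N(Ua_i,I)}e^{\alpha\Delta_i(f)}\le\frac{\alpha}{t_i}\,\mathbb E[\psi_i(X_i)\mid S_1,\dots,S_n].\tag{8}
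$$

We now change measure one task at a time, as Bu et al. (2020) do for individual samples. Compare the law of $(S_{<i},Y_{t_i},S_i)$ with the law in which $S_i$ is replaced by an independent draw from $D_i^m$. Their divergence is $K_i+I(S_i;Y_{t_i}\mid S_{<i})$. Under the second law, $X_i$ is independent of $\Delta_i$, so (7) gives $\log\mathbb Ee^{\psi_i(X_i)}\le t_i\|a_i\|^2/(8m)$. Thus, under the first law,

$$
\mathbb E\,\psi_i(X_i)\le K_i+I(S_i;Y_{t_i}\mid S_{<i})+\frac{t_i\|a_i\|^2}{8m}.
$$

Multiply by $\alpha/t_i\le1$ and sum over $i$. By (8) and Lemma 4.1,

$$
\mathbb E\sum_i\log\mathbb E_{f\sim\mathcal N(Ua_i,I)}e^{\alpha\Delta_i(f)}\le\sum_iK_i+\frac\alpha2\mathbb E\|U\|_F^2+\frac{\alpha}{8m}\sum_i\|a_i\|^2 .
$$

This is the required inequality. $\square$

**Proof of Lemma 4.3.** Let $G=\log\mathbb E_{a_{1:n}\sim\nu^n}e^{Z(a_{1:n})}$. Lemma 4.2 and Fubini's theorem give $\mathbb Ee^G\le1$. For any $U$, we bound the supremum in $Z$ from below by its value at $U$, and the expectation then factorizes:

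$$
\begin{aligned}
G+\frac\alpha2\|U\|_F^2&\ge\sum_i\log\mathbb E_{a\sim\nu}\mathbb E_{f\sim\mathcal N(Ua,I)}\exp\Big(\alpha\Delta_i(f)-\frac{\alpha\|a\|^2}{8m}\Big)\\
&\ge\sum_i\log\mathbb E_{f\sim P_U}\exp\Big(\alpha\Delta_i(f)-\frac{\alpha\,v_U(f)}{8m}\Big)\\
&\ge\sum_i\Big(\alpha\,\mathbb E_{Q_i}\Delta_i-\frac{\alpha}{8m}\mathbb E_{Q_i}v_U-\mathrm{KL}(Q_i\|P_U)\Big).
\end{aligned}
$$

The second line is Jensen's inequality given $f$, and the third is a change of measure. Divide by $\alpha n$. By convexity of $\Phi_\alpha$, we have $\frac1n\sum_i\mathbb E_{Q_i}\Delta_i\ge\Phi_\alpha(\widetilde{\mathcal R})-\widehat{\mathcal R}$, which completes the proof. $\square$

**Proof of the theorem.** Fix weights $w_0,\dots,w_r>0$ and put $b=2\sqrt{m/n}$. Let $\nu$ be the law of

$$
a=\sqrt b\,\big(\sqrt{w_0},\sqrt{w_1}\,x_1,\dots,\sqrt{w_r}\,x_r\big),\qquad x\sim\mathcal N(0,I_r).
$$

Given a prior $P$ of the form (3), let $U$ have columns $c/\sqrt{bw_0}$ and $\sigma_ku_k/\sqrt{bw_k}$. Then $P_U=P$ and $\|U\|_F^2=b^{-1}\sum_{k\ge0}\sigma_k^2/w_k$. Gaussian conditioning gives

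$$
\mathbb E[x_k^2\mid f]=\frac1{1+\sigma_k^2}+\frac{\sigma_k^2\langle u_k,f-c\rangle^2}{(1+\sigma_k^2)^2}.
$$

If $P$ covers the outputs, this has mean at most $1$ under $\bar Q$, so $\mathbb E_{\bar Q}v_U\le b\sum_kw_k$. Lemma 4.3 now gives, simultaneously for all outputs and all covering priors,

$$
\Phi_\alpha(\widetilde{\mathcal R})\le\widehat{\mathcal R}+\frac{\sum_i\mathrm{KL}(Q_i\|P)+G_{\alpha,w}}{\alpha n}+\frac1{4\sqrt{mn}}\sum_{k=0}^r\Big(w_k+\frac{\sigma_k^2}{w_k}\Big),\tag{9}
$$

where $\mathbb Ee^{G_{\alpha,w}}\le1$.

*Choice of weights.* Restrict the weights to the grid $\{e^{2\eta j}/(r+1):0\le j\le J\}$, with $w_1\ge\dots\ge w_r$. There are $N$ such vectors. By Markov's inequality and a union bound, with probability at least $1-\delta$ they all satisfy $G_{\alpha,w}\le\log(N/\delta)$.

If $T(P)\ge2\sqrt{mn}$, then (5) is trivial. Otherwise no $\sigma_k$ exceeds the largest grid point. Let $w_k$ be the grid point nearest to $\sigma_k$ on the logarithmic scale, using the smallest point when $\sigma_k<1/(r+1)$. This rounding preserves order, and

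$$
w_k+\frac{\sigma_k^2}{w_k}\le2\sigma_k\cosh\eta+\frac1{r+1}.
$$

Since $\cosh\eta\le1+\eta^2$, inequality (5) follows from (9).

*Choice of $\alpha$.* Apply (5) with failure probability $\delta/(4mn)$ to each $\alpha_j=\sqrt{8mj/n}$, for $j=1,\dots,2mn$. For given $A$ and $P_A$, choose

$$
j=\Big\lceil\sum_i\mathrm{KL}(A(S_i)\|P_A)+\log\frac{4mnN}\delta\Big\rceil .
$$

If $j>2mn$, the bracket in (4) exceeds $1$. Otherwise, use the first inequality in (7) together with

$$
\frac{j}{\alpha_jn}+\frac{\alpha_j}{8m}=\sqrt{\frac j{2mn}} .
$$

In both cases $\widetilde{\mathcal R}(A)-\widehat{\mathcal R}(A)$ is at most the bracket. This holds for all $A$ with probability at least $1-\delta/2$. Averaging over $A\sim\rho$ and adding Part I proves (4). $\square$

### A.2 Proof of Theorem 3.2

**Upper bound.** Apply (9) with $r=n-1$, the prior $\mathcal N(\bar\mu,I+\Sigma)$, and $w_k=\sigma_k+\epsilon$. Jensen's inequality gives $\mathbb EG_{\alpha,w}\le0$. Use the first inequality in (7), take expectations, let $\epsilon\to0$, and optimize over $\alpha$. This yields $\mathrm{Gap}(\sigma)\le B(\sigma)$.

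For the lower bounds we construct data-dependent outputs with profile $\sigma$. They may use extra randomness, since the supremum dominates every choice. If samples carry a continuous tag that the loss ignores, the datasets are almost surely distinct, so every such tuple is the output of some algorithm. We write $F$ for the standard normal distribution function.

**Part I: the trace-norm term.** Take any single task and any unit vector $g(S)$ computed from its data. Let $\phi(a)$ be the expected gap of $\mathcal N(a\,g(S),I)$ on this task.

Place many copies of the task on disjoint blocks of coordinates, and let the environment choose a copy uniformly. As the number of copies grows, the $n$ training tasks occupy distinct blocks with probability tending to one. In that case the vectors $g_i=g(S_i)$ are orthonormal.

Let $h_0=\mathbf 1/\sqrt n,h_1,\dots,h_{n-1}$ be an orthonormal basis of $\mathbb R^n$, and set

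$$
H=\sqrt n\sum_{k=0}^{n-1}\sigma_kh_kh_k^\top,\qquad\mu_i=\sum_lH_{li}\,g_l .
$$

These outputs have profile $\sigma$. Task $i$ sees only its own block, where $\mu_i$ equals $H_{ii}g_i$. Hence

$$
\mathrm{Gap}(\sigma)\ge\frac1n\sum_i\phi(H_{ii}),\qquad\text{where}\qquad\bar a:=\frac1n\sum_iH_{ii}=\frac{\sum_k\sigma_k}{\sqrt n}.\tag{10}
$$

Now let $z$ be uniform on $\{\pm e_1,\dots,\pm e_q\}$ and $\ell(z,f)=\mathbb 1[\langle z,f\rangle\le0]$. Every posterior $\mathcal N(\mu,I)$ has true risk $1/2$. When the samples use distinct coordinates, take $g(S)=m^{-1/2}\sum_{z\in S}z$. As $q\to\infty$, we get $\phi(a)\to F(a/\sqrt m)-\frac12$, which is concave on $[0,\infty)$ and vanishes at $0$.

Choose the Hartley basis $h_k(i)=(\cos\frac{2\pi ki}n+\sin\frac{2\pi ki}n)/\sqrt n$. Since $h_k(i)^2\le2/n$, we have $0\le H_{ii}\le2\bar a$. Concavity and (10) give

$$
\mathrm{Gap}(\sigma)\ge\frac12\Big(F\Big(\frac{2\bar a}{\sqrt m}\Big)-\frac12\Big)\ge c_1\min\Big\{1,\frac{\sum_k\sigma_k}{\sqrt{mn}}\Big\}\tag{11}
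$$

for a universal constant $c_1>0$.

**Part II: the sharp constant.** For the profile $s\sigma$, choose a Hadamard basis. Then every $H_{ii}$ equals $a=s\sum_k\sigma_k/\sqrt n$. In the limit of part (b), $B(s\sigma)=(1+o(1))\,a/(2\sqrt m)$.

Fix $\epsilon\in(0,\frac12)$ and let $q=\lceil e^{(1-\epsilon)^2a^2/2}\rceil$. Let $z$ be uniform on $\{0,1\}^q$ and $\ell(z,f)=z_{\arg\max_jf_j}$. Let $g(S)=e_{j^*}$, where $j^*$ minimizes the sample mean $\bar z_j$, and put $\theta=\mathbb E\max_j(\frac12-\bar z_j)$.

The posterior selects $j^*$ with a probability $p$ that does not depend on $S$, and it selects the other coordinates with equal probabilities. The deviations $\frac12-\bar z_j$ have total mean zero, so

$$
\phi(a)=\Big(p-\frac{1-p}{q-1}\Big)\theta .
$$

Since $\sqrt{2\log q}=(1-\epsilon)a+o(1)$, we have $p\to1$.

The moderate deviation principle (Dembo & Zeitouni, 1998, Theorem 3.7.1) states that

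$$
\Pr\Big[\tfrac12-\bar z_j\ge\frac y{2\sqrt m}\Big]=e^{-(1+o(1))y^2/2}\qquad\text{if }y\to\infty\text{ and }y^2/m\to0 .
$$

With $y=(1-2\epsilon)a$, some coordinate has such a deviation with probability tending to one. The negative part of the maximum has mean at most $\mathbb E|\frac12-\bar z_1|\le1/(2\sqrt m)$. Thus $\theta\ge(1-2\epsilon-o(1))\,a/(2\sqrt m)$. Inserting this into (10) and letting $\epsilon\to0$ proves (b).

**Part III: the log-determinant term.** This term vanishes for $n=1$, so let $n\ge2$.

*The task.* Coordinate $k\in\{1,\dots,n-1\}$ will store $L_k\ge0$ bits, and $L=\sum_kL_k$. Encode $x\in\{\pm1\}^L$ by

$$
X_k(x)=\sum_{l=1}^{L_k}2^{-l}x_{kl},\qquad\mu(x)=\Big(\frac{\sigma_kX_k(x)}9\Big)_{k=1}^{n-1}.
$$

Let $\hat x(f)$ decode each coordinate to the nearest codeword. This map is odd almost everywhere. All tasks draw $z$ uniformly from $\{\pm1\}^L$. For weights $\omega_j\ge0$ with $\sum_j\omega_j^2=1$, the loss is

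$$
\ell(z,f)=\frac12-\frac12\sin\Big(\sum_{j=1}^L\omega_jz_j\hat x_j(f)\Big).
$$

Every model has true risk $1/2$.

Given a dataset, let $x_j$ be the majority of the $j$-th coordinates of its samples, with ties broken at random. A sum of $m$ independent uniform signs has mean absolute value at least $\sqrt{m/3}$, by Hölder's inequality. So $x_j$ has correlation at least $1/\sqrt{3m}$ with the $j$-th coordinate of each sample.

By replacing each $x_j$ with a fresh sign with suitable probability, we can make this correlation equal to any $\kappa\in[0,1/\sqrt{3m}]$. Then $x$ is uniform. Given $x$, each training sample has independent coordinates with means $\kappa x_j$.

For independent signs $y_j$ with means $q_j$, taking the imaginary part of $\prod_j(\cos\omega_j+\mathrm i\,q_j\sin\omega_j)$ gives

$$
\mathbb E\sin\Big(\sum_j\omega_jy_j\Big)=W\sin\Big(\sum_j\arctan(q_j\tan\omega_j)\Big).\tag{12}
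$$

The modulus $W$ depends on the means only through $|q_j|$, and $W\ge\prod_j\cos\omega_j\ge\frac12$. For $q,\omega\in[0,1]$ we have $q\omega\le\arctan(q\tan\omega)\le\frac\pi2q\omega$. We use these facts to bound the expected gap of $\mathcal N(\mu(x),I)$, conditionally on $x$, for two allocations of bits.

*One bit per coordinate.* Let $L_k=1$ whenever $\sigma_k>0$, and $L_k=0$ otherwise. Given $x$, the signs $z_k\hat x_k(f)$ are independent with means $\kappa\beta_k$, where $\beta_k=2F(\sigma_k/18)-1$. Take

$$
\omega=\beta/\|\beta\|,\qquad\kappa=\min\{1/\sqrt{3m},\,1/\|\beta\|\}.
$$

The angle in (12) lies in $[\kappa\|\beta\|,\pi/2]$, so the gap is at least $\kappa\|\beta\|/(2\pi)$.

*Many bits per coordinate.* Let $L_k=\max\{0,\lfloor\log_2(\sigma_k/18)\rfloor\}$. Codewords within a coordinate are at least $4$ apart, so each bit is decoded wrongly with probability at most $2F(-2)<1/20$. Take

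$$
\omega_j=L^{-1/2},\qquad\kappa=\min\{1/\sqrt{3m},\,L^{-1/2}\}.
$$

Given $x$ and $f$, the signs $z_j\hat x_j(f)$ are independent with means $\pm\kappa$. The angle in (12) is $\Theta(1-2\zeta)$, where $\Theta\in[\kappa\sqrt L,\pi/2]$ is deterministic and $\zeta$ is the fraction of wrong bits. We have

$$
\mathbb E\sin(\Theta(1-2\zeta))\ge\sin\Theta-\frac\Theta{10}\ge\frac\Theta2 ,
$$

so the gap is at least $\kappa\sqrt L/8$.

Let $V=\max\{\|\beta\|^2,L\}$, with $L$ from the second allocation. If $V=0$, there is nothing to prove. Otherwise, the allocation attaining $V$ has conditional expected gap at least $\frac18\min\{1,\sqrt{V/(3m)}\}$ for every $x$. Moreover, $\log(1+\sigma_k^2)$ is at most a universal multiple of $\beta_k^2+L_k$. Hence $V\ge c_2\sum_{k\ge1}\log(1+\sigma_k^2)$ for a universal constant $c_2>0$.

*Enforcing the profile.* Apply this construction to the first $n'=\lfloor n/2\rfloor$ tasks, obtaining $x^{(1)},\dots,x^{(n')}$. The matrix $X=(X_k(x^{(i)}))_{k,i}$ has independent centered entries bounded by $1$. Its operator norm is at most twice the maximum of $u^\top Xv$ over $\frac14$-nets of the two unit spheres, and the nets can be chosen with at most $9^{3n/2}$ pairs. By Hoeffding's inequality,

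$$
\Pr[\|X\|>6\sqrt n]\le9^{3n/2}e^{-9n/2}<\tfrac12 .
$$

If $\|X\|\le6\sqrt n$, set $\mu_i=\mu(x^{(i)})$ and $\mu_{n'+i}=-\mu_i$ for $i\le n'$. Set all remaining vectors to zero. If $\|X\|>6\sqrt n$, set every vector to zero.

By oddness, a zero vector has loss exactly $1/2$ on every sample. The tasks with $i>n'$ have zero expected gap, because their outputs are independent of their data. Since $n'\ge n/3$, the expected multi-task gap is at least $\frac1{48}\min\{1,\sqrt{V/(3m)}\}$.

The outputs have mean zero and covariance $\Sigma\preceq\frac{72}{81}\operatorname{diag}(\sigma_1^2,\dots,\sigma_{n-1}^2)$. Their Gram matrix is therefore $n\sum_{k\ge1}\tilde\sigma_k^2h_kh_k^\top$ for some orthonormal $h_k\perp\mathbf 1$ and some $\tilde\sigma_k\le\sigma_k$. Append to each $\mu_i$ the coordinates

$$
\sigma_0\qquad\text{and}\qquad\sqrt{n(\sigma_k^2-\tilde\sigma_k^2)}\;h_k(i),\quad k=1,\dots,n-1,
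$$

and let the loss ignore them. The profile is now exactly $\sigma$, and the gap is unchanged. Together with (11), this proves (a). $\square$

### A.3 Proof of Theorem 3.3

**Part I: a moment bound.** We first show that for every $d\times d$ matrix $H$,

$$
\mathbb E\,e^{\langle H,O\rangle}\le e^{3\|H\|_F^2/(2d)} .\tag{13}
$$

Write a standard Gaussian $d\times d$ matrix in polar form, $\Xi=O(\Xi^\top\Xi)^{1/2}$. The two factors are independent, and $O$ is uniform. By rotation invariance, $\mathbb E[\Xi\mid O]=(\mathbb Es)\,O$, where $s$ is a uniformly chosen singular value of $\Xi$.

We have $\mathbb Es^2=d$ and $\mathbb Es^4=d(2d+1)$. Hölder's inequality therefore gives $(\mathbb Es)^2\ge(\mathbb Es^2)^3/\mathbb Es^4\ge d/3$. By Jensen's inequality, $\mathbb Ee^{\langle H,O\rangle}\le\mathbb Ee^{\langle H,\Xi\rangle/\mathbb Es}$, which yields (13).

**Part II: the lower bound.** We follow the redundancy–capacity argument of universal coding (Davisson, 1973). The case $x=0$ is trivial, so let $t=x/C_0\in(0,1]$. Let $M$ have columns $\mu_i$, and put $\mathfrak P=\int P^{\otimes n}\,d\mathcal P(P)$.

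By the chain rule, (2) is the divergence between two joint laws of $(P,f_1,\dots,f_n)$. Discard $P$, and map each $f_i$ to $\sqrt t\,f_i+\sqrt{1-t}\,\xi_i$ with independent standard Gaussian $\xi_i$. Data processing gives, for every hyper-posterior,

$$
C(A)\ge k(O):=\mathrm{KL}(\mathcal N_O\|\mathfrak P'),
$$

where $\mathcal N_O=\mathcal N(\sqrt t\,OM,I)$ and $\mathfrak P'$ is the image of $\mathfrak P$. The law $\mathfrak P'$ does not depend on $O$.

Suppose that the event $E=\{k(O)<x-6x^2/d-2\log(1/\delta)\}$ has probability at least $\delta$. Let $\bar{\mathcal N}=\mathbb E[\mathcal N_O\mid E]$, and let $\mathcal N_0$ be the standard Gaussian law. The mixture minimizes the average divergence, and $\mathrm{KL}(\mathcal N_O\|\mathcal N_0)=x$. Therefore

$$
\mathbb E[k(O)\mid E]\ge\mathbb E[\mathrm{KL}(\mathcal N_O\|\bar{\mathcal N})\mid E]=x-\mathrm{KL}(\bar{\mathcal N}\|\mathcal N_0).
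$$

For independent, unconditioned, uniform $O$ and $O'$, Jensen's inequality gives

$$
\mathrm{KL}(\bar{\mathcal N}\|\mathcal N_0)\le\log\int\Big(\frac{d\bar{\mathcal N}}{d\mathcal N_0}\Big)^2d\mathcal N_0\le\log\Big(\delta^{-2}\,\mathbb E\,e^{t\langle OM,O'M\rangle}\Big)\le2\log\frac1\delta+\frac{6x^2}d .
$$

The last step applies (13) to $O^\top O'$ with $H=tMM^\top$, for which $\|H\|_F\le t\|M\|_F^2=2x$. The two displays contradict the definition of $E$. Hence $\Pr[E]<\delta$. $\square$
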